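\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\gen}{\mathcal{E}_{\mathrm{gen}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\odd}{\mathrm{odd}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\mse}{mse}
\DeclareMathOperator{\Low}{Low}
\DeclareMathOperator{\avg}{avg}

\title{Exact Learning Curves of Deep Random Feature Models\\ Beyond Gaussian Equivalence}
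\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the generalization error of a deep random feature model with hidden widths proportional to the input dimension $d$, when the sample size $n$ and the width $p$ of the last layer are polynomial in $d$. The frozen layers enter through one sequence $\delta_1,\delta_2,\ldots$, which we call the degree profile. For odd $k$ and $\min(n,p)$ between $d^k$ and $d^{k+2}$, tuned ridge regression learns the fraction $\sum_{j_1+\dots+j_m\le k}\delta_{j_1}\cdots\delta_{j_m}$ of each component of the target of odd degree $m$. The term $\delta_1$ is the prediction of the deep Gaussian equivalent model, and for $\tanh$ networks this equivalence ends exactly at the scale $d^3$. The partial sums of the profile are smaller than one, so that not even a linear target is learned with vanishing error at any polynomial scale. Their limit is the overlap of multi-layer approximate message passing. This algorithmic quantity therefore gives the exact limit of what any readout of polynomial width can extract, even when the network is injective.
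\end{abstract}

\section{Introduction}

A deep random feature (DRF) model is a neural network whose weights are drawn at random and frozen, except for a linear readout. Bosch, Panahi and Hassibi \cite{BPH} analyzed this model when the sample size $n$, the input dimension $d$ and all widths are proportional. They showed that each layer can be replaced by a linear map followed by independent Gaussian noise, and used this to study what untrained depth does to performance. The proportional regime answers this question only in part. The equivalent model is linear, so it cannot say how depth affects the learning of nonlinear functions. Moreover, its noise is fictitious: the network is deterministic and often injective. With enough data and a wide enough last layer, the readout might remove this noise.

In this paper we find how much of it is removed. We keep the hidden widths proportional to $d$, and let $n$ and the last width $p$ be polynomial in $d$. Let $f_m$ be the component of degree $m$ of the target $f$. For an odd activation, an odd integer $k$ and $d^k\ll\min(n,p)\ll d^{k+2}/\log^2d$, we prove that the error of tuned ridge regression is asymptotically
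\begin{equation}\label{eq:main}
\cE_k(f)=\|f\|^2-\sum_{m\ \odd}e_{k,m}\|f_m\|^2,\qquad
e_{k,m}=\sum_{\substack{j_1,\dots,j_m\ge1\\ j_1+\dots+j_m\le k}}\delta_{j_1}\cdots\delta_{j_m}.
\end{equation}
The numbers $\delta_j\ge0$ depend only on the activation and the ratios of the hidden widths. The Gaussian equivalent model accounts for $\delta_1$ alone. The sum of all $\delta_j$ is the overlap $q_*$ reached by multi-layer approximate message passing (AMP) when it tries to invert the hidden layers.

The argument has three steps. First, we show that polynomials of the last hidden layer form a well conditioned system, although this layer lies on a manifold of dimension at most $d$. Second, we use a tree formula for Gaussian cumulants to show that the best polynomial estimate of the input is computed by a first order algorithm. This yields the profile $(\delta_j)$ and identifies its sum. Third, we show that degrees add when such estimates are multiplied, which produces the convolution in \eqref{eq:main}, and that the readout learns exactly the polynomials of degree $k$.

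\section{Related Works}

Random features were introduced in \cite{RR}. For one layer in the proportional regime, the ridge error was computed in \cite{MM} and Gaussian equivalence for convex losses was proven in \cite{HL}. For several layers in the same regime, the kernel spectrum was found in \cite{FW} and the learning errors in \cite{BPH,SCDL,SDCL}.

At polynomial scale, a single layer learns the low degree part of the target completely and nothing else \cite{GMMM,MMM}. This corresponds to the profile $\delta_1=1$. The transitions between plateaus are described in \cite{HLM}, and \cite{Wen} shows that Gaussian equivalence can fail for a single layer at quadratic scale, for targets that depend on few directions. These works use the explicit orthogonal polynomials of the sphere, the cube or the Gaussian measure. No such system is available for the output of a random network. Reading that output as the data, our result also gives the polynomial scale learning curve for a multi-layer version of the hidden manifold model \cite{Goldt}.

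Multi-layer AMP and its state evolution are due to \cite{Manoel}. For one layer, the optimality of AMP among first order methods was shown in \cite{CMW,MWu}, and Appendix~\ref{app:se} adapts that reasoning to several layers. Montanari and Wein \cite{MW} proved that constant degree polynomials match AMP in rank-one matrix estimation, and growing degrees were treated in \cite{Li,FJSW}. The idea that optimal polynomials are tree shaped comes from \cite{MW}. In those works the estimator is a polynomial in the entries of the random matrix. In our problem its coefficients are arbitrary functions of the weights, and the observation is noiseless, so we use a different argument. It combines the tree formula of \cite{BK,AR} with the master theorem for tensor programs \cite{Yang}.

\subsection{Paper Outline}
Section~\ref{sec:setup} gives the model and the assumptions. Section~\ref{sec:profile} constructs the degree profile. Section~\ref{sec:gen} states the learning curve and its consequences for depth. Complete proofs are in the appendices.

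\section{Setup and Assumptions}\label{sec:setup}

\subsection{Deep Random Feature Model and Preliminaries}

Let $x^{(0)}=x\sim\cN(0,I_d)$ and $p_0=d$. The network has $L\ge1$ hidden layers followed by a feature layer:
\[
h^{(l)}=W_lx^{(l-1)},\qquad x^{(l)}=\sigma(h^{(l)})\in\R^{p_l},\qquad l=1,\dots,L+1.
\]
We write $z=x^{(L)}$, $N=p_L$, $p=p_{L+1}$ and $W=(W_1,\dots,W_L)$. The predictor is $Y_\theta(x)=\theta\cdot x^{(L+1)}/\sqrt p$. Given $n$ independent inputs $x^i$ with labels $y_i=f(x^i)+\nu_i$, the ridge estimator and the generalization error are
\[
\hat\theta_\lambda=\arg\min_{\theta\in\R^p}\frac1n\sum_{i=1}^n\big(y_i-Y_\theta(x^i)\big)^2+\lambda|\theta|^2,
\qquad \gen(\theta)=\|f-Y_\theta\|^2 .
\]
Here $|\cdot|$ and the dot are the Euclidean norm and inner product of vectors, matrices or tensors. We write $\E_x$ for the expectation over $x$ with the weights fixed, $\|F\|_q=(\E_x|F|^q)^{1/q}$, $\|F\|=\|F\|_2$ and $\ip FG=\E_x[FG]$. The symbol $\E$ averages over all randomness. The notation $a\ll b$ means $a/b\to0$, and w.h.p.\ means with probability tending to one. The constants $c,C>0$ do not depend on $d$ or $f$.

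We recall the Gaussian equivalent of the hidden layers from \cite{BPH}. Let $\alpha_0=1$, $H_l\sim\cN(0,\alpha_{l-1}^2)$ and $\alpha_l^2=\E\sigma^2(H_l)$. Put $\rho_{1,l}=\E\sigma'(H_l)$ and $\rho_{2,l}^2=\alpha_l^2-\alpha_{l-1}^2\rho_{1,l}^2$. The equivalent features are $\gamma^{(0)}=x$ and $\gamma^{(l)}=\rho_{1,l}W_l\gamma^{(l-1)}+\rho_{2,l}g^{(l)}$, with independent standard Gaussian $g^{(l)}$. Their covariance $R_l$ and their cross-covariance $\Gamma_l$ with $x$ satisfy $R_0=\Gamma_0=I$ and
\[
R_l=\rho_{1,l}^2W_lR_{l-1}W_l^T+\rho_{2,l}^2I,\qquad \Gamma_l=\rho_{1,l}W_l\Gamma_{l-1}.
\]
The Bayes error per coordinate for estimating $x$ from $\gamma^{(L)}$ tends to $1-q_G$, where
\begin{equation}\label{eq:qG}
q_G=\lim_{d\to\infty}\frac1d\tr\big(\Gamma_L^TR_L^{-1}\Gamma_L\big).
\end{equation}
The existence of this limit in probability is part of Theorem~\ref{thm:profile}.

\subsection{Necessary Assumptions}

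\begin{enumerate}
\item[A1] The activation $\sigma$ is odd and bounded, with bounded derivatives of all orders. Moreover $\E\sigma^{(m)}(H_l)\ne0$ for all odd $m$ and all $l\le L+1$.
\item[A2] $L$ is fixed, $p_l/p_{l-1}\to\beta_l\in(0,\infty)$ for $l\le L$, and $n,p\le d^C$ for some constant $C$.
\item[A3] The entries of $W_l$ are $\cN(0,1/p_{l-1})$. The $\nu_i$ are i.i.d.\ and centered, with a fixed finite variance. All weights, inputs and noise variables are independent.
\item[A4] The target $f$ is deterministic, may depend on $d$, and $\|f\|\le1$. Let $f_m$ be its orthogonal projection on the spherical harmonics of degree $m$ evaluated at $x/|x|$. Then $\|f-\sum_mf_m\|\to0$.
\end{enumerate}
These assumptions are in force throughout.

\begin{remark}
A1 holds for $\tanh$, the error function and $\sin$, with any gain. In each case $\sigma'$ is the Fourier transform of a positive measure, which makes $\E\sigma^{(m)}(H_l)$ the integral of a function of one sign. Oddness is also assumed in \cite{BPH}. It makes every $Y_\theta$ odd, which is why only odd $m$ appear in \eqref{eq:main}.
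\end{remark}

\begin{remark}
A4 admits every function of the direction of $x$ of norm at most one. By polynomial approximation it also admits every fixed function of finitely many orthonormal projections of $x$, with the same bound on the norm. This includes linear and single index targets.
\end{remark}

\section{The Degree Profile}\label{sec:profile}

Let $\cV_k$ be the space of functions $x\mapsto P(z(x))$, where $P$ is a polynomial of degree at most $k$. Let $\Pi_k$ be the orthogonal projection on $\cV_k$, applied to vectors coordinate by coordinate. Both depend on $W$.

\subsection{Polynomials of the Last Hidden Layer}

The \emph{Appell tensors} of a random vector $Z=Z(x)$ with finite moments are the symmetric tensors $A_m(Z)$ defined by the formal power series
\[
\frac{e^{\vartheta\cdot Z}}{\E_xe^{\vartheta\cdot Z}}=\sum_{m\ge0}\frac1{m!}A_m(Z)\cdot\vartheta^{\otimes m}.
\]
Thus $A_m(Z)$ equals $Z^{\otimes m}$ plus terms of lower degree. For standard Gaussian $Z$ these are the Hermite tensors. In general they are not orthogonal, but for $z$ they are a good substitute for an orthogonal basis.

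\begin{theorem}\label{thm:riesz}
Fix $k\ge1$ and $q\ge2$. There are constants $c,C$ such that w.h.p.\ the following hold.
\begin{enumerate}
\item For all symmetric tensors $T_0,\dots,T_k$, the polynomial $P=\sum_{m\le k}T_m\cdot A_m(z)$ satisfies
\[
c\sum_m|T_m|\le\|P\|\le\|P\|_q\le C\sum_m|T_m| .
\]
\item The first coordinate of the input satisfies $\|x_1-\Pi_kx_1\|\ge c$.
\end{enumerate}
\end{theorem}

\subsubsection{Proof Sketch}
The upper bound is an iterated Poincar\'e inequality. For the lower bound, we test $P$ against products of functions $\psi(h_j^{(L)})$, where $\psi$ has many vanishing Gaussian moments. Such a factor is nearly orthogonal to anything that does not involve neuron $j$, to an arbitrarily high order in $1/d$. The tests therefore read off the coefficients of $P$ through a triangular system. See Appendix~\ref{app:riesz}.

\subsection{Decoding Multiple Layers}

We call a function \emph{tame} if it is smooth and if it and each of its derivatives grow at most polynomially. A vector has \emph{type} $l$ if it is indexed by the neurons of layer $l\le L$.

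\begin{definition}
A \emph{program} is a finite list of instructions, independent of $d$, with input $x$. An instruction draws a fresh standard Gaussian vector, or applies a tame function coordinatewise to earlier vectors of one type, or multiplies an earlier vector by some $W_l$ or $W_l^T$ with $l\le L$. A \emph{decoder} is such a list with input $z$ in place of $x$, and with an output $v$ of type $0$. It has \emph{degree at most $k$} if $v$ is a polynomial of degree at most $k$ in the input, for all values of the weights and of the fresh vectors.
\end{definition}

A decoder preceded by the forward pass is a program. Its error $\mse(v)=\lim\E|x-v|^2/d$ exists, and is an explicit Gaussian integral of fixed dimension (Theorem~\ref{thm:master} and Lemma~\ref{lem:moments}). The following quantities therefore depend only on $\sigma$ and $\beta_1,\dots,\beta_L$.

\begin{definition}
Let $\Delta_k$ be the infimum of $\mse(v)$ over the decoders of degree at most $k$, so that $\Delta_0=1$. The \emph{degree profile} of the network is $\delta_j=\Delta_{j-1}-\Delta_j\ge0$, for $j\ge1$.
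\end{definition}

Next we recall the state evolution of multi-layer AMP. Let $\xi_0,\xi,\xi_1$ be independent standard normals. For $1\le l\le L$, $V\in(0,\alpha_{l-1}^2]$ and $r\in[0,\infty]$, consider the scalar channel
\begin{equation}\label{eq:channel}
\Omega=\sqrt{\alpha_{l-1}^2-V}\,\xi_0,\qquad X=\sigma(\Omega+\sqrt V\xi),\qquad Y=\frac{\sqrt rX+\xi_1}{\sqrt{1+r}},
\end{equation}
where $Y=X$ for $r=\infty$. Define
\[
\mmse_l(V,r)=\E\big(X-\E[X|\Omega,Y]\big)^2,\qquad I_l(V,r)=\frac1V\,\E\big(\E[\xi|\Omega,Y]\big)^2 .
\]
Start from $V_l^0=\alpha_l^2$ and $r_l^0=0$ for $0\le l<L$, keep $r_L^t=\infty$, and iterate
\begin{equation}\label{eq:se}
V_0^{t+1}=\frac1{1+r_0^t},\qquad V_l^{t+1}=\mmse_l(V_{l-1}^t,r_l^t),\qquad r_{l-1}^{t+1}=\beta_lI_l(V_{l-1}^t,r_l^t).
\end{equation}
The second equation is used for $1\le l<L$ and the third for $1\le l\le L$. These sequences are monotone (Appendix~\ref{app:se}), and the AMP overlap is $q_*=1-\lim_tV_0^t$.

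\begin{theorem}\label{thm:profile}
For every $k$, $\|x-\Pi_kx\|^2/d\to\Delta_k$ in probability. Furthermore:
\begin{enumerate}
\item $\Delta_k>0$ for every $k$, and $\delta_j=0$ for even $j$.
\item $\delta_1=q_G$. Also $\delta_3>0$ whenever
\begin{equation}\label{eq:star}
\E[H_L\sigma^3(H_L)]\,\E[\sigma^2(H_L)]\ne\E[H_L\sigma(H_L)]\,\E[\sigma^4(H_L)],
\end{equation}
which is the case for $\tanh$ and the error function.
\item $\sum_{j\ge1}\delta_j=q_*$.
\end{enumerate}
\end{theorem}

\subsubsection{Proof Sketch}
By Theorem~\ref{thm:riesz}, $\Pi_k$ is close to a fixed polynomial in the operator
\begin{equation}\label{eq:K}
K_kF=\sum_{m\le k}\E_x[FA_m(z)]\cdot A_m(z).
\end{equation}
The coefficients $\E_x[FA_m(z)]$ are joint cumulants. A Gaussian cumulant is an average of derivatives contracted along trees, and automatic differentiation evaluates such a contraction by a program. Hence $K_k$ turns programs into averages of decoders, and $\Pi_kx$ is a limit of decoders. Finally, the best error of a decoder is given by \eqref{eq:se}. See Appendix~\ref{app:profile}.

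\section{Generalization Analysis}\label{sec:gen}

The profile was defined through linear functions of $x$, but it governs all targets. Let $e_{k,m}$ be as in \eqref{eq:main}, with $e_{k,0}=1$.

\begin{theorem}\label{thm:proj}
For every $k\ge1$, $\ \|\Pi_kf\|^2=\sum_{m\le k}e_{k,m}\|f_m\|^2+o_P(1)$.
\end{theorem}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $k\ge1$ be odd and let $\cE_k(f)$ be given by \eqref{eq:main}.
\begin{enumerate}
\item If $p\gg d^k$ and $n^{-1}\ll\lambda\ll d^{-k}$, then $\E\,\gen(\hat\theta_\lambda)\le\cE_k(f)+o(1)$.
\item If $p\ll d^{k+2}$, then $\inf_{\theta\in\R^p}\gen(\theta)\ge\cE_k(f)-o_P(1)$.
\item If $n\ll d^{k+2}/\log^2d$, then $\inf_{\lambda>0}\gen(\hat\theta_\lambda)\ge\cE_k(f)-o_P(1)$.
\end{enumerate}
In particular, if $d^k\ll\min(n,p)\ll d^{k+2}/\log^2d$, then
\[
\inf_{\lambda>0}\gen(\hat\theta_\lambda)=\cE_k(f)+o_P(1),
\]
and every deterministic choice $n^{-1}\ll\lambda\ll d^{-k}$ attains this value.
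\end{theorem}

Part 2 concerns all readouts. It therefore applies to every loss function, every regularizer and any amount of data.

\subsection{Proof Sketch}
Split each coordinate $x_i$ into the pieces $(\Pi_j-\Pi_{j-1})x_i$ and a remainder. A product of pieces with indices $j_1,\dots,j_m$ lies in $\cV_k$ if $\sum_aj_a\le k$, and a cumulant expansion shows that it is nearly orthogonal to $\cV_k$ otherwise. This proves Theorem~\ref{thm:proj} for $f=x_1\cdots x_m$, and rotation invariance extends it to all $f$. For Theorem~\ref{thm:main}, we represent the odd part of $\Pi_kf$ by a readout with $|\theta|^2=O_P(d^k)$. We then show that any improvement requires $|\theta|^2$ of order $d^{k+2}$, which is out of reach under the conditions of parts 2 and 3. See Appendices~\ref{app:proj} and~\ref{app:main}.

\subsection{The Effect of Depth}

\begin{cor}\label{cor}
\begin{enumerate}
\item \emph{Gaussian equivalence ends at $d^3$.} Let $f$ be linear with $\|f\|=1$, and let $\min(n,p)=d^{\kappa+o(1)}$. The smallest error of any predictor built on the Gaussian features $\gamma^{(L)}$ tends to $1-q_G$. For $1<\kappa<3$, the error of the tuned DRF model tends to the same value. For $\kappa>3$ its expected error is at most $1-q_G-\delta_3+o(1)$, which is strictly smaller under \eqref{eq:star}.
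\item \emph{Frozen layers always cost accuracy.} If $p\ll d^{k+2}$ with $k$ odd, then $\inf_\theta\gen(\theta)\ge\Delta_k\|f\|^2-o_P(1)$, where $\Delta_k>0$.
\item \emph{The AMP barrier.} For every polynomial width $p$,
\[
\inf_\theta\gen(\theta)\ge\|f\|^2-\sum_{m\ \odd}q_*^m\|f_m\|^2-o_P(1).
\]
The coefficients are optimal, since $e_{k,m}\uparrow q_*^m$ as $k\to\infty$.
\end{enumerate}
\end{cor}

For odd targets of bounded degree, the bound in part 3 is asymptotically the Bayes error for predicting $f(x)$ from $\sqrt{q_*}\,x+\sqrt{1-q_*}\,g$, with $g$ standard Gaussian. Thus the frozen layers again act as a Gaussian channel, but with the overlap $q_*$ in place of $q_G$. The noise of the equivalent model can be entirely removable as $k\to\infty$. It can also persist in a network that loses no information.

\begin{prop}\label{prop}
\begin{enumerate}
\item If $\sigma$ is strictly increasing and all $\beta_l\ge1$, then $q_*=1$. In this case infinitely many $\delta_j$ are positive, so the learning curve of a linear target has infinitely many steps.
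\item Let $L=1$, $\beta_1>1$ and $\sigma(t)=\sin(\omega t)$. Then $x$ is almost surely determined by $z$ and $W$, but $q_*\to0$ as $\omega\to\infty$.
\end{enumerate}
\end{prop}

\section{Conclusion}

We obtained the generalization error of DRF models on every polynomial plateau, and found that depth acts through a single sequence. Its first term is the Gaussian equivalent prediction, and its sum is the AMP overlap. We did not treat the windows $\min(n,p)\asymp d^k$ between plateaus, or activations that are not odd and smooth. For $j\ge3$, the number $\delta_j$ is given by a dimension-free variational problem, and we do not have a closed form for it.

\begin{thebibliography}{99}\small
\bibitem{AR} A.~Abdesselam and V.~Rivasseau. Trees, forests and jungles: a botanical garden for cluster expansions. In \emph{Constructive Physics}, Lecture Notes in Physics 446, 1995.
\bibitem{AW} R.~Adamczak and P.~Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields}, 2015.
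\bibitem{BBEM} B.~Beauzamy, E.~Bombieri, P.~Enflo, and H.~L. Montgomery. Products of polynomials in many variables. \emph{J. Number Theory}, 1990.
\bibitem{BPH} D.~Bosch, A.~Panahi, and B.~Hassibi. Precise asymptotic analysis of deep random feature models. arXiv preprint, 2023.
\bibitem{BK} D.~Brydges and T.~Kennedy. Mayer expansions and the Hamilton--Jacobi equation. \emph{J. Stat. Phys.}, 1987.
\bibitem{CMW} M.~Celentano, A.~Montanari, and Y.~Wu. The estimation error of general first order methods. \emph{COLT}, 2020.
\bibitem{FW} Z.~Fan and Z.~Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. arXiv:2005.11879, 2020.
\bibitem{FJSW} D.~Fu, C.~Jones, Y.~Sohn, and A.~S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830, 2026.
\bibitem{GMMM} B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.}, 2021.
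\bibitem{Goldt} S.~Goldt, M.~M\'ezard, F.~Krzakala, and L.~Zdeborov\'a. Modeling the influence of data structure on learning in neural networks: the hidden manifold model. \emph{Phys. Rev. X}, 2020.
\bibitem{GY} E.~Golikov and G.~Yang. Non-Gaussian tensor programs. \emph{NeurIPS}, 2022.
\bibitem{HL} H.~Hu and Y.~M. Lu. Universality laws for high-dimensional learning with random features. \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{HLM} H.~Hu, Y.~M. Lu, and T.~Misiakiewicz. Asymptotics of random feature regression beyond the linear scaling regime. arXiv:2403.08160, 2024.
\bibitem{Li} Z.~Li. Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988, 2026.
\bibitem{Manoel} A.~Manoel, F.~Krzakala, M.~M\'ezard, and L.~Zdeborov\'a. Multi-layer generalized linear estimation. \emph{ISIT}, 2017.
\bibitem{Meckes} E.~Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge, 2019.
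\bibitem{MMM} S.~Mei, T.~Misiakiewicz, and A.~Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. \emph{Appl. Comput. Harmon. Anal.}, 2022.
\bibitem{MM} S.~Mei and A.~Montanari. The generalization error of random features regression: precise asymptotics and the double descent curve. \emph{Comm. Pure Appl. Math.}, 2022.
\bibitem{MW} A.~Montanari and A.~S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996, 2022.
\bibitem{MWu} A.~Montanari and Y.~Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv preprint, 2022.
\bibitem{MR} J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. \emph{C. R. Math.}, 2022.
\bibitem{Nualart} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, second edition, 2006.
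\bibitem{Pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, 1986.
\bibitem{RR} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.
\bibitem{SCDL} D.~Schr\"oder, H.~Cui, D.~Dmitriev, and B.~Loureiro. Deterministic equivalent and error universality of deep random features learning. arXiv:2302.00401, 2023.
\bibitem{SDCL} D.~Schr\"oder, D.~Dmitriev, H.~Cui, and B.~Loureiro. Asymptotics of learning with deep structured (random) features. \emph{ICML}, 2024.
\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{Wen} G.~G. Wen, H.~Hu, Y.~M. Lu, Z.~Fan, and T.~Misiakiewicz. When does Gaussian equivalence fail and how to fix it: non-universal behavior of random features with quadratic scaling. arXiv preprint, 2025.
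\bibitem{Yang} G.~Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685, 2020.
\end{thebibliography}

\appendix

\section{Technical Lemmas and Theorems}

For $l\le L$, the norms $\|W_l\|_\op$ have bounded moments and are at most $C$ w.h.p. On this event $z$ is a $C$-Lipschitz function of $x$. Also $|z|\le C\sqrt N$ always. We write $\kappa$ for joint cumulants under $\E_x$, and $\kappa(U,Z^{[m]})$ for the tensor $\kappa(U,Z,\dots,Z)$ with $m$ copies of $Z$.

We use the following known results. In the first three, $x$ is standard Gaussian in any dimension, the functions are tame, and the constants do not depend on the dimensions.

\begin{enumerate}
\item[K1] (Poincar\'e inequality \cite{Pisier}.) For vector valued $F$ and $q\ge2$, $\|F-\E_xF\|_q\le C_q\|\nabla F\|_q$.
\item[K2] (Meyer's inequality \cite[Section 1.5]{Nualart}.) For a vector field $U$ and $q\ge2$, $\|x\cdot U-\operatorname{div}U\|_q\le C_q(\|U\|_q+\|\nabla U\|_q)$.
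\item[K3] (Tree formula \cite{BK,AR}.) For scalar $F_0,\dots,F_m$,
\[
\kappa(F_0,\dots,F_m)=\sum_\tau\int_{[0,1]^m}\E\Big[\prod_{\{a,b\}\in\tau}(\nabla_{x^a}\cdot\nabla_{x^b})\prod_{a=0}^mF_a(x^a)\Big]dt .
\]
The sum is over the trees on $\{0,\dots,m\}$, with one variable $t_e$ for each edge. The $x^a$ are jointly Gaussian and each is standard. The cross-covariance of $x^a$ and $x^b$ is $I$ times the minimum of $t_e$ along the path from $a$ to $b$.
\item[K4] (Bombieri's inequality \cite{BBEM}.) For a homogeneous polynomial $P$, let $|P|_B$ be the Euclidean norm of its symmetric coefficient tensor. Then $|PQ|_B\ge c|P|_B|Q|_B$, where $c$ depends only on the degrees.
\item[K5] (Matrix Chernoff bound \cite{Tropp}.) If $U_1,\dots,U_p\in\R^n$ are i.i.d.\ with $|U_j|^2\le Cn$ and $\E U_jU_j^T\succeq cI$, then $p^{-1}\sum_jU_jU_j^T\succeq cI/2$ with probability at least $1-ne^{-c'p/n}$.
\item[K6] (Concentration on rotations \cite{Meckes}.) A function on $SO(d)$ that is $1$-Lipschitz for $|\cdot|$ has variance $O(1/d)$ under the Haar measure.
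\end{enumerate}

\begin{theorem}[Master theorem; {\cite[Theorem 2.10 and Appendix F]{Yang}}]\label{thm:master}
Attach a scalar random variable $[v]$ to each vector $v$ of a program as follows. The input $x$ and the fresh vectors receive independent standard normals. Next, $[\phi(v^1,\dots,v^r)]=\phi([v^1],\dots,[v^r])$, and
\begin{equation}\label{eq:rules}
[W_lu]=G_l(u)+\sum_b[b]\,\E\frac{\partial[u]}{\partial\tilde G_l(b)},\qquad
[W_l^Tb]=\tilde G_l(b)+\beta_l\sum_u[u]\,\E\frac{\partial[b]}{\partial G_l(u)} .
\end{equation}
The sums run over the earlier products $W_l^Tb$ and $W_lu$ respectively, and the derivatives are symbolic. The families $G_l$ and $\tilde G_l$ are centered Gaussian, independent of each other and of the initial normals, with covariances $\E[u][u']$ and $\beta_l\E[b][b']$. Then $d^{-1}v\cdot v'\to\E[v][v']$ almost surely for all vectors $v,v'$ of type $0$.
\end{theorem}

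\begin{lemma}\label{lem:rep}
\begin{enumerate}
\item[(a)] Pass $q$ independent inputs through the network, and let $Q_l$ be the Gram matrix of their images at layer $l\le L$, divided by $p_l$. Then $\E|Q_l-\alpha_l^2I|^r\le Cd^{-r/2}$ for all fixed $q,r$.
\item[(b)] Let $1\le l\le L+1$ and $h=h^{(l)}$. Let $\psi$ be tame with $\E\psi^{(i)}(H_l)=0$ for $0\le i<M$. Let $G$ be a function of $x$ and of the weights other than row $j$ of $W_l$, with $\E G^4\le C$. Then $\E\ip{\psi(h_j)}G^2\le Cd^{-M/2}$.
\item[(c)] Let $\phi:\R^r\to\R$ be tame, with mean zero under $\cN(0,\alpha_{l-1}^2I)$. For distinct $j_1,\dots,j_r$ and even $q$, $\E(\E_x\phi(h_{j_1},\dots,h_{j_r}))^q\le Cd^{-q/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi$ be a tame function of a matrix with independent $\cN(0,Q)$ rows, and let $\Theta(Q)$ be its mean. By Gaussian integration by parts, the derivative of $\Theta$ in the direction $D$ is the mean of $\frac12\sum_{j,a,b}D_{ab}\partial_{ja}\partial_{jb}\Phi$. Hence, on positive semidefinite matrices, $\Theta$ equals its Taylor polynomial of degree $M-1$ at $\alpha^2I$ up to an error
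\begin{equation}\label{eq:taylor}
O\big(|Q-\alpha^2I|^M(1+|Q|)^C\big).
\end{equation}

(a) The case $l=0$ is standard. Given layer $l-1$, the matrix $Q_l$ is an average of $p_l$ bounded i.i.d.\ matrices. Their mean is a Lipschitz function of $Q_{l-1}$ by the derivative formula. It equals $\alpha_l^2I$ at $\alpha_{l-1}^2I$ because $\sigma$ is odd. The claim follows by induction.

(b) Introduce an independent input $x'$ and integrate over row $j$ first. The expectation becomes $\E[G(x)G(x')\Theta(Q_{l-1})]$, with $\Phi(g,g')=\psi(g)\psi(g')$. A derivative of $\Theta$ of order $i<M$ at $\alpha_{l-1}^2I$ is a combination of terms $\E\psi^{(a)}(H_l)\,\E\psi^{(b)}(H_l)$ with $a+b=2i$, and these vanish. Apply \eqref{eq:taylor}, part (a) and the Cauchy--Schwarz inequality.

(c) With $q$ independent inputs the expectation is $\E\Theta(Q_{l-1})$, where $\Phi$ is the product of $\phi$ over the $q$ columns. A derivative of order less than $q/2$ leaves some column undifferentiated, and so vanishes at $\alpha_{l-1}^2I$. Apply \eqref{eq:taylor} and part (a).
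\end{proof}

The next lemma iterates K1, as in \cite{AW}.

\begin{lemma}\label{lem:appell}
Let $Z(x)$ be tame, let $q\ge2$, and let $\Lambda$ be the $L^{2^mq}$ norm of $\|\nabla Z\|_\op$ under $\E_x$. For a symmetric tensor $T$ and a scalar function $U$,
\[
\|T\cdot A_m(Z)\|_q\le C\Lambda^m|T|,\qquad |\kappa(U,Z^{[m]})|=|\E_x[UA_m(Z)]|\le C\Lambda^m\|U\| .
\]
Moreover, w.h.p., $|\ip g{F(z)}|\le C\|g\|\,\|(\nabla^{k+1}F)(z)\|$ for all $g\perp\cV_k$ and all tame $F$.
\end{lemma}

\begin{proof}
By the generating series, the derivatives in $Z$ of $T\cdot A_m(Z)$ of order less than $m$ have mean zero, and the derivative of order $m$ is $m!\,T$. Applying K1 and H\"older's inequality $m$ times gives the first bound. The tensors $\kappa(U,Z^{[m]})$ and $\E_x[UA_m(Z)]$ both equal the $m$th derivative at zero of the series $\E_x[Ue^{\vartheta\cdot Z}]/\E_xe^{\vartheta\cdot Z}$. The second bound then follows from the first by duality. For the last bound, subtract from $F$ the polynomial $\sum_{m\le k}\E_x[\nabla^mF(z)]\cdot A_m(z)/m!$. All derivatives of the difference up to order $k$ have mean zero, so we may apply K1 $k+1$ times.
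\end{proof}

An \emph{averaged program} is a finite sum of terms $\int_{[0,1]^r}\E[v_t\,|\,x,W]\,dt$. Here $v_t$ is the output, of type $0$, of a program that depends on $t$ only through its tame functions. We require these to be measurable in $t$, with growth bounds uniform in $t$. \emph{Averaged decoders} are defined in the same way. The following bounds are close to results of \cite{GY}. We include a proof because we need uniformity in $t$.

\begin{lemma}\label{lem:moments}
Let $F,F'$ be averaged programs, $q\ge2$ and $\eta>0$. Then $\max_i\E|F_i|^q\le C$ and $\E\|\nabla_xF\|_\op^q\le Cd^\eta$. Moreover $d^{-1}F\cdot F'$ converges to a constant in $L^q$.
\end{lemma}

\begin{proof}
We show by induction along a program that all entries of all vectors have bounded moments, with constants that depend only on the instructions and the growth bounds. This is clear for Gaussian vectors and for coordinatewise functions. Consider a product $Bu$, where $B$ is a weight matrix or its transpose, with entries of variance $s^2\asymp1/d$.

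Let $J$ be the derivative of $u$ with respect to an additive perturbation of an earlier vector. It is a finite sum of products of weight matrices and diagonal matrices, and the diagonal entries have bounded moments by induction. H\"older's inequality for Schatten norms shows that $|J|/\sqrt d$ has bounded moments.

Write row $i$ of $B$ as $s\zeta$ with $\zeta$ standard Gaussian, so that $(Bu)_i=\zeta\cdot U$ with $U=su$. By the chain rule,
\[
\nabla_\zeta U=s^2\Big(\sum_aJ_ae_ia^T+\sum_bb_iJ_b\Big).
\]
The sums run over the earlier products $Ba$ and $B^Tb$, and $J_a,J_b$ are the derivatives of $u$ with respect to these products. Hence $|U|$, $|\nabla_\zeta U|$ and $\operatorname{div}U$ have bounded moments. By K2, so does $(Bu)_i$. This completes the induction.

A maximum of $O(d)$ variables with bounded moments of all orders is $O(d^\eta)$ in every $L^q$. The product form of $J$ therefore gives the bound on the operator norm. Both bounds pass to averages by Jensen's inequality. Finally, $F\cdot F'/d$ is an average of conditional expectations of terms $v_t\cdot v'_{t'}/d$, where the two programs use independent fresh vectors. These terms converge in $L^q$ by Theorem~\ref{thm:master} and the moment bounds. Dominated convergence in $(t,t')$ finishes the proof.
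\end{proof}

\section{Proof of Theorem \ref{thm:riesz}}\label{app:riesz}

The \emph{support} of a monomial is the set of variables that appear in it.

\begin{lemma}\label{lem:dual}
Fix $k\ge1$ and let $u=x^{(l)}$ with $l\in\{L,L+1\}$. There is a seminorm $|\cdot|_*$ on functions of $x$, depending on the weights, such that $|x_1|_*=o_P(1)$ and w.h.p.:
\begin{enumerate}
\item[(a)] $|G|_*\le C\|G\|$ for all $G$.
\item[(b)] If $P=\sum_{|\mu|\le k}c_\mu u^\mu$ has only supports of size at most $r$, then $\sum_{|\supp\mu|=r}c_\mu^2\le C|P|_*^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D\le d^C$ be the number of multi-indices $\mu$ of total degree $|\mu|\le k$. Fix $M$ such that $D^{k+1}d^{-M/4}\to0$. The functions $1,t,\dots,t^{M-1},\sigma(t),\dots,\sigma^k(t)$ are linearly independent, because a bounded polynomial is constant and $\sigma$ takes infinitely many values. Hence there are smooth compactly supported $\psi_1,\dots,\psi_k$ with
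\[
\E[\psi_a(H_l)H_l^i]=0\quad(0\le i<M),\qquad \E[\psi_a(H_l)\sigma^b(H_l)]=\mathbf 1_{a=b}\quad(1\le b\le k).
\]
Integration by parts gives $\E\psi_a^{(i)}(H_l)=0$ for $i<M$. Define
\[
\Psi_\mu=\prod_{j\in\supp\mu}\psi_{\mu_j}(h_j^{(l)}),\qquad |G|_*^2=\sum_{|\mu|\le k}\ip{\Psi_\mu}G^2 .
\]
Since $\ip1{x_1}=0$, Lemma~\ref{lem:rep}(b) gives $\E|x_1|_*^2\le CDd^{-M/2}\to0$.

By the same lemma, $\ip{\Psi_\mu}{\Psi_\nu}$ and $\ip{\Psi_\mu}{u^\nu}$ have second moment $O(d^{-M/2})$ whenever $\supp\mu\not\subset\supp\nu$. Thus the Gram matrix of the $\Psi_\mu$ is, up to $o_P(1)$ in norm, block diagonal with one block for each support. The blocks have bounded size and bounded entries, which proves (a).

Write the matrix $B_{\mu\nu}=\ip{\Psi_\mu}{u^\nu}$ as $B_0+B_1$, where $B_0$ keeps the entries with $\supp\mu\subset\supp\nu$. Then $\|B_1\|_\op=O_P(Dd^{-M/4})=o_P(D^{-k})$. Group the indices by the size of their support. The matrix $B_0$ becomes block upper triangular, with $k+1$ diagonal blocks and bounded entries. Within a diagonal block, only entries with equal supports are nonzero. By Lemma~\ref{lem:rep}(c) with large $q$ and a union bound, the diagonal blocks equal $I+o_P(1)$ in operator norm. Hence $\|B_0^{-1}\|_\op\le CD^k$ w.h.p., and the same holds for $B$.

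Let $c$ be the coefficient vector of $P$, so that $|Bc|=|P|_*$. Then $|c|\le CD^k|P|_*$, which gives $|B_1c|\le|P|_*$ and $|B_0c|\le2|P|_*$ w.h.p. Since $P$ has no support larger than $r$, block $r$ of $B_0c$ is the $r$th diagonal block applied to block $r$ of $c$. This proves (b).
\end{proof}

The upper bound in Theorem~\ref{thm:riesz} is Lemma~\ref{lem:appell}. For the lower bound take $l=L$. We claim that if $P$ has degree at most $m\le k$, then its coefficients of degree $m$ have Euclidean norm at most $C|P|_*$. We use induction on the largest support size $r$ in $P$. The case $r=0$ follows from Lemma~\ref{lem:dual}(b).

For $r\ge1$, let $Z=(z_j^a)_{j\le N,\,1\le a\le k}$, which is a $C$-Lipschitz function of $x$. The part of $P$ with supports of size $r$ can be written as $T\cdot Z^{\otimes r}$, with $T$ symmetric and one factor for each variable of the support. By Lemma~\ref{lem:dual}(b), its coefficients and $|T|$ are bounded by $C|P|_*$. Let $P'=P-T\cdot A_r(Z)$. Lemmas~\ref{lem:appell} and~\ref{lem:dual}(a) give $|P'|_*\le C|P|_*$.

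The difference $T\cdot A_r(Z)-T\cdot Z^{\otimes r}$ is a combination of monomials obtained from those of $T\cdot Z^{\otimes r}$ by deleting at least one factor. These have support smaller than $r$, and degree less than $m$ in $z$. So $P'$ has supports smaller than $r$, and its coefficients of degree $m$ are the remaining ones of $P$. The claim follows by induction.

Applied to $P=\sum_mT_m\cdot A_m(z)$, the claim gives $|T_k|\le C|P|_*$. We subtract $T_k\cdot A_k(z)$, whose seminorm is at most $C|T_k|$, and repeat. This gives $\sum_m|T_m|\le C|P|_*\le C\|P\|$ and proves part 1. It also gives $\|P\|\le C|P|_*\le C\|P-x_1\|+o_P(1)$. Since $1\le\|P\|+\|P-x_1\|$, part 2 follows. \qed

\section{Proof of Theorem \ref{thm:profile}}\label{app:profile}

\subsection{The Projection is a Limit of Decoders}

\begin{lemma}\label{lem:closure}
If $F$ is an averaged program, then $K_kF$ is an averaged decoder of degree at most $k$. So is each of its homogeneous parts, as a polynomial in $z$.
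\end{lemma}

\begin{proof}
By linearity it suffices to treat a single program $F$, holding its fresh vectors fixed under $\E_x$. The growth bounds in the construction below depend only on those of $F$.

Programs are closed under differentiation in the input. Indeed, if $v(x)$ is computed by a program and $a,b$ are given vectors, then the chain rule computes $\nabla v(x)a$ and $\nabla v(x)^Tb$ by multiplications with weight matrices and by coordinatewise tame functions. This may be iterated.

Fix $v_1,\dots,v_m\in\R^N$. Apply K3 to a coordinate of $F$ and to the functions $F_a=v_a\cdot z$ for $a\ge1$. Root each tree at $0$. Moving from the leaves to the root, attach to a vertex $a\ne0$ with children $b_1,\dots,b_c$ the vector
\[
y_a=\nabla^{c+1}F_a(x^a)[y_{b_1},\dots,y_{b_c},\,\cdot\,]\in\R^d .
\]
The integrand of K3, for all coordinates of $F$ at once, is $\nabla^cF(x^0)[y_{b_1},\dots,y_{b_c}]$, where now $b_1,\dots,b_c$ are the children of the root. Each $x^a$ is a linear combination of fresh Gaussian vectors, with coefficients that are continuous in $t$ and bounded by one. Hence
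\begin{equation}\label{eq:contr}
\kappa(F,z^{[m]})\cdot(v_1\otimes\dots\otimes v_m)
\end{equation}
is a finite sum of averages of lists of instructions whose only inputs are $v_1,\dots,v_m$. Their outputs are multilinear in these inputs. For $m=0$ we simply run $F$ on a fresh vector.

Now expand $1/\E_xe^{\vartheta\cdot z}=\sum_s(1-\E_xe^{\vartheta\cdot z})^s$ as a formal series. This writes $A_m(z)$ as a linear combination, with coefficients independent of $d$, of symmetrizations of tensors $\E'[v_1\otimes\dots\otimes v_m]$. Each $v_a$ is either $z$ or one of $m$ independent copies of $z$, and $\E'$ averages over the copies. A decoder produces these copies by running the network on fresh inputs. We substitute these tensors in \eqref{eq:contr} and use Lemma~\ref{lem:appell} to identify the result with \eqref{eq:K}. Thus $K_kF$ is a finite sum of averaged decoders, each homogeneous in $z$ of degree at most $k$.
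\end{proof}

Let $\mathcal S$ map $(T_0,\dots,T_k)$ to $\sum_mT_m\cdot A_m(z)$, so that $K_k=\mathcal S\mathcal S^*$. By Theorem~\ref{thm:riesz}, w.h.p.\ $K_k$ has range $\cV_k$ and its nonzero spectrum lies in $[c,C]$. Given $\epsilon\in(0,1)$, choose an integer $r$ with $(1-c/C)^r\le\epsilon$, and put
\begin{equation}\label{eq:xhat}
\hat x^k=\big(I-(I-K_k/C)^r\big)x.\qquad\text{Then}\quad\max_i\|\hat x^k_i-\Pi_kx_i\|\le\epsilon\quad\text{w.h.p.}
\end{equation}
The polynomial in $K_k$ has no constant term. By Lemma~\ref{lem:closure}, $\hat x^k$ and its homogeneous parts are averaged decoders of degree at most $k$.

By Lemma~\ref{lem:moments}, $\|x-\hat x^k\|^2/d$ converges to a constant. Since $\epsilon$ is arbitrary, $\|x-\Pi_kx\|^2/d$ converges in probability to a constant $\Delta$. It is bounded by one, so its mean converges as well. Given its fresh vectors, a decoder of degree at most $k$ has coordinates in $\cV_k$. Hence $\Delta\le\Delta_k$.

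For the converse, sample the parameters $t$ and the fresh vectors in $\hat x^k$ independently $s$ times, and let $v$ be the mean of the $s$ outputs. By Lemma~\ref{lem:moments}, $\E|x-v|^2/d\le\E|x-\hat x^k|^2/d+C_\epsilon/s$. For fixed values of the parameters, $v$ is a decoder of degree at most $k$. By Fatou's lemma, some choice of these values has $\mse(v)\le(\sqrt\Delta+\epsilon)^2+C_\epsilon/s$. Letting $s\to\infty$ and then $\epsilon\to0$ gives $\Delta=\Delta_k$.

\subsection{Proof of Parts 1 and 2}

The coordinates of $x$ are exchangeable, so $\Delta_k=\lim\E\|x_1-\Pi_kx_1\|^2$. This is positive by Theorem~\ref{thm:riesz}. Since $z$ is an odd function of $x$, the projection $\Pi_kx$ is given by an odd polynomial. Hence $\delta_j=0$ for even $j$.

For part 2, write $x^{(l)}=\rho_{1,l}W_lx^{(l-1)}+\psi(h)$ with $h=h^{(l)}$ and $\psi(t)=\sigma(t)-\rho_{1,l}t$. Then $\E\psi^{(i)}(H_l)=0$ for $i=0,1,2$. By Lemma~\ref{lem:rep}(b), the entries of $\E_x[\psi(h)x^T]$ and $\E_x[\psi(h)x^{(l-1)T}]$ have second moment $O(d^{-3/2})$. So do the off-diagonal entries of $\E_x[\psi(h)\psi(h)^T]$. By Lemma~\ref{lem:rep}(c), its diagonal entries tend to $\rho_{2,l}^2$ in $L^2$. Induction on $l$ gives
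\begin{equation}\label{eq:cov}
\big|\E_x[x^{(l)}x^T]-\Gamma_l\big|^2+\big|\E_x[x^{(l)}x^{(l)T}]-R_l\big|^2=o_P(d).
\end{equation}
All four matrices have bounded operator norm w.h.p. The matrix $\E_x[zz^T]$ is bounded below by Theorem~\ref{thm:riesz}. Also $R_L\succeq\rho_{2,L}^2I$, and $\rho_{2,L}>0$ because $\sigma$ is not linear. Therefore
\[
\|\Pi_1x\|^2=\tr\big(\E_x[xz^T]\,\E_x[zz^T]^{-1}\,\E_x[zx^T]\big)=\tr(\Gamma_L^TR_L^{-1}\Gamma_L)+o_P(d).
\]
Thus the limit \eqref{eq:qG} exists and equals $\delta_1$.

Let $\Gamma=W_L\Gamma_{L-1}$, $R=W_LR_{L-1}W_L^T$ and $\chi(\tau)=d^{-1}\tr(\Gamma^T(R+\tau I)^{-1}\Gamma)$. For small $t$, put
\[
\sigma_t=\sigma+t\sigma^3,\qquad \rho_t=\frac{\E[H_L\sigma_t(H_L)]}{\alpha_{L-1}^2},\qquad \tau_t=\frac{\E\sigma_t^2(H_L)}{\rho_t^2}-\alpha_{L-1}^2 .
\]
Then $\tau_0>0$ and $\chi(\tau_0)\to q_G$. The proof of \eqref{eq:cov} also applies with $\sigma_t$ in layer $L$. Hence the estimator $\rho_t^{-1}\Gamma^T(R+\tau_tI)^{-1}\sigma_t(h^{(L)})$, whose coordinates lie in $\cV_3$, has error $1-\chi(\tau_t)+o_P(1)$ per coordinate. Condition \eqref{eq:star} says that the derivative of $\tau_t$ at zero does not vanish, so $0<\tau_t<\tau_0$ for some $t$. W.h.p.\ $\|R\|_\op\le C$ and $|\Gamma|^2\ge cd$, and so $\chi(\tau_t)\ge\chi(\tau_0)+c$. This gives $\Delta_3<\Delta_1=\Delta_2$.

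For $\tanh$ and the error function, $t/\sigma(t)$ and $\sigma^2(t)$ are strictly increasing in $|t|$. They therefore have positive covariance under the law of $H_L$ reweighted by $\sigma^2$, which is \eqref{eq:star}.

\subsection{Proof of Part 3}\label{app:se}

\paragraph{The scalar channel.} Decreasing $r$ adds noise to $Y$, and increasing $V$ withholds an independent part of $\Omega$. Hence $\mmse_l$ is nondecreasing in $V$ and nonincreasing in $r$, and $I_l$ is nondecreasing in $r$. To see that $I_l$ is nonincreasing in $V$, let $V'>V$ and write $\Omega$ as $\Omega'$ plus an independent $\cN(0,V'-V)$ variable. With $H=\Omega+\sqrt V\xi$ we have
\[
\E\big[(H-\Omega')/V'\,\big|\,\Omega',Y\big]=\E\big[(H-\Omega)/V\,\big|\,\Omega',Y\big],
\]
as is seen by conditioning on $(H,\Omega',Y)$ first. Jensen's inequality gives $I_l(V',r)\le I_l(V,r)$.

It follows by induction that $V_l^t$ decreases and $r_l^t$ increases in $t$. For $l<L$ we have $V_l^t>0$ and $r_l^t<\infty$, since $I_l\le1/V$ and since $\mmse_l>0$ when $r<\infty$.

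Over bounded continuous $\phi=\phi(\Omega,Y)$, we have $\mmse_l=\inf\E(X-\phi)^2$ and $VI_l=\sup\E[2\xi\phi-\phi^2]$. Each of these expectations is continuous in $(V,r)$. So $\mmse_l$ is upper semicontinuous and $I_l$ is lower semicontinuous, including at $r=\infty$.

\paragraph{The information held by a decoder.} Apply Theorem~\ref{thm:master} to the forward pass followed by a decoder. Write $X_l=[x^{(l)}]$, and identify $H_l$ with $G_l(x^{(l-1)})$. Consider the first $t$ matrix products made by the decoder. Let $0\le l<L$.

Let $\bar V_l$ be the squared $L^2$ distance from $X_l$ to the span of the $[u]$, over those of the $t$ products that have the form $W_{l+1}u$. For those of the form $W_{l+1}^Tb$, set
\[
c(b)=\beta_{l+1}\E\frac{\partial[b]}{\partial H_{l+1}},\qquad Y(b)=\tilde G_{l+1}(b)+c(b)X_l,
\]
and extend these definitions linearly in $b$. Let $\bar r_l$ be the least $r\ge0$ such that $c(b)^2\le r\beta_{l+1}\E[b]^2$ on the span of these $b$. Put $\bar r_L=\infty$.

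By \eqref{eq:rules}, $[W_lu]-G_l(u)$ and $[W_{l+1}^Tb]-Y(b)$ are linear combinations of the variables of earlier decoder vectors. Consider a decoder vector of type $l$ that uses only the first $t$ products. Its variable is therefore a function of fresh normals, of the $G_l(u)$, and of the $Y(b)$. For $l=L$ the $Y(b)$ are replaced by $X_L$, and for $l=0$ there are no $G_l(u)$.

Suppose that $\bar V_l>0$ and $\bar r_l<\infty$ for all $l<L$. By Gaussian regression, the $G_l(u)$ are equivalent to $\Omega=\E[H_l\,|\,(G_l(u))_u]$ together with independent noise. The residual $H_l-\Omega=\bar V_{l-1}^{1/2}\xi$ is independent of all $G_l(u)$. Likewise, the $Y(b)$ are equivalent to one observation $Y$ of $X_l$ with signal to noise ratio $\bar r_l$, together with independent noise. This is the channel \eqref{eq:channel} with parameters $(\bar V_{l-1},\bar r_l)$. Both $\Omega$ and, if $\bar r_l>0$, $Y$ are linear combinations of variables of decoder vectors.

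Let $u,b$ be decoder vectors of type $l\ge1$ that use only the first $t$ products. Integration by parts gives $c(b)=\beta_l\bar V_{l-1}^{-1/2}\E[\xi\,[b]]$. Hence
\begin{equation}\label{eq:onestep}
\E(X_l-[u])^2\ge\mmse_l(\bar V_{l-1},\bar r_l),\qquad c(b)^2\le\beta_l^2\,I_l(\bar V_{l-1},\bar r_l)\,\E[b]^2 .
\end{equation}
Equality holds for $[u]=\E[X_l|\Omega,Y]$ and $[b]=\E[\xi|\Omega,Y]$. For $l=0$ the first bound holds with $1/(1+\bar r_0)$ on the right, and is attained by a linear function.

\paragraph{Lower bound.} For $t=0$ we have $\bar V_l=V_l^0$ and $\bar r_l=r_l^0$. Every vector multiplied in the first $t+1$ products uses only the first $t$ products. By \eqref{eq:onestep}, monotonicity and induction, $\bar V_l\ge V_l^t$ and $\bar r_l\le r_l^t$ after $t$ products. Thus every decoder has $\mse(v)\ge\lim_tV_0^t=1-q_*$.

\paragraph{Upper bound.} The pair $(\Omega,Y)$ has exponential moments, so polynomials in it are dense in its $L^2$ space. We build a decoder in rounds. In each round and for each $l$, we form vectors $u,b$ whose variables are polynomials in $(\Omega,Y)$ that nearly attain equality in \eqref{eq:onestep}. We then compute $W_{l+1}u$ if $l<L$, and $W_l^Tb$ if $l\ge1$. By monotonicity, semicontinuity and induction, for every $t$ and $\epsilon$ we can reach $\bar V_l\le V_l^t+\epsilon$ and $\bar r_l\ge r_l^t-\epsilon$ in $t$ rounds. This decoder has finite degree, and a linear output has error $1/(1+\bar r_0)$. Hence $\Delta_k\downarrow1-q_*$. \qed

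\section{Proof of Theorem \ref{thm:proj}}\label{app:proj}

The last layer also sees the fluctuations of $|z|$. To account for this, we enlarge $\cV_k$ to
\[
\cV_k^+=\operatorname{span}\{|z|^{2a}P:\ 0\le a\le2k+2,\ P\in\cV_k\},
\]
with projection $\Pi_k^+$, and prove the following stronger statement.

\begin{theorem}\label{thm:projplus}
For $\Pi=\Pi_k$ and for $\Pi=\Pi_k^+$, we have $\|\Pi f\|^2=\sum_{m\le k}e_{k,m}\|f_m\|^2+o_P(1)$. Moreover, for each $\epsilon\in(0,1)$ there is a polynomial $P\in\cV_k$, depending on $W$, with $\E\|\Pi_kf-P\|^2\le C\epsilon^2+o(1)$, whose homogeneous parts satisfy $\E\|P^{(r)}\|^2\le C_\epsilon$. The constant $C$ does not depend on $\epsilon$.
\end{theorem}

\subsection{Removing the Radial Factors}

Let $S=(|z|^2-\E_x|z|^2)/\sqrt N$. By K1, $\|S\|_q\le C_q$ w.h.p. We claim that w.h.p.\ every $Q\in\cV_k^+$ can be written as $\sum_{a\le2k+2}S^aP_a$, with $P_a\in\cV_k$ and $\sum_a\|P_a\|\le C\|Q\|$.

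The top homogeneous part of $Q$ has the form $(|z|^2/\sqrt N)^a\,T\cdot z^{\otimes r}$ with $a\le2k+2$ and $r\le k$. By Theorem~\ref{thm:riesz}, applied in degree $5k+4$, its coefficient tensor has norm at most $C\|Q\|$. The polynomial $|z|^2/\sqrt N$ has $|\cdot|_B$ norm one, so K4 gives $|T|\le C\|Q\|$. The polynomial $S^a\,T\cdot A_r(z)\in\cV_k^+$ has the same top part as $Q$, and its norm is at most $C\|Q\|$. Subtracting it and repeating proves the claim.

By duality and the lower bound of Theorem~\ref{thm:riesz}, we conclude that w.h.p., for all $G$,
\begin{equation}\label{eq:radial}
\|\Pi_kG\|\le\|\Pi_k^+G\|\le C\sum_{a\le2k+2}\ \sum_{r\le k}\big|\E_x[S^aG\,A_r(z)]\big| .
\end{equation}

\subsection{Products of Coordinates}

Take $\hat x^1,\dots,\hat x^k$ from \eqref{eq:xhat} and put $\hat x^0=0$. Let $g^j=\hat x^j-\hat x^{j-1}$ for $1\le j\le k$, and $g^{k+1}=x-\hat x^k$. These are averaged programs with sum $x$, and $g_i^j\in\cV_j$ for $j\le k$. W.h.p., for all $i$ and $j$,
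\begin{equation}\label{eq:pieces}
\|g_i^j\|\le3,\qquad\|\Pi_rg_i^j\|\le2\epsilon\quad\text{for }r<j .
\end{equation}
Fix $1\le m\le k$. For $\mathbf i\in\{1,\dots,d\}^m$, put
\[
x_{\mathbf i}=\prod_{a=1}^mx_{i_a},\qquad g_{\mathbf i}^{\mathbf j}=\prod_{a=1}^mg_{i_a}^{j_a},\qquad\Low(x_{\mathbf i})=\sum_{j_1+\dots+j_m\le k}g_{\mathbf i}^{\mathbf j}\ \in\cV_k .
\]
Write $\avg$ for the average over $\mathbf i$. We show that for both choices of $\Pi$,
\begin{equation}\label{eq:low}
\avg\|\Pi x_{\mathbf i}-\Low(x_{\mathbf i})\|^2\le C\epsilon^2+o_P(1).
\end{equation}
By \eqref{eq:radial}, it suffices to bound $\avg|\E_x[Ug_{\mathbf i}^{\mathbf j}A_r(z)]|^2$ when $U$ is a power of $S$ and $r\le k<\sum_aj_a$.

Apply the moment--cumulant formula to $Ug_{i_1}^{j_1}\cdots g_{i_m}^{j_m}$ under the measure tilted by $e^{\vartheta\cdot z}$, and differentiate $r$ times at $\vartheta=0$. This writes $\E_x[Ug_{\mathbf i}^{\mathbf j}A_r(z)]$ as a bounded number of terms which, up to the order of the tensor indices, have the form
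\[
\bigotimes_{B\in\pi}\kappa(B,z^{[r_B]}),\qquad\sum_{B\in\pi}r_B=r .
\]
Here $\pi$ is a partition of the $m+1$ factors. The average of the squared norm of such a term factorizes over the blocks. We bound each block by Lemma~\ref{lem:appell}. For the vector $Z=(g^1,\dots,g^{k+1},z)$, Lemma~\ref{lem:moments} gives $\Lambda=O_P(d^\eta)$ for every $\eta>0$.
\begin{itemize}
\item Suppose that $B$ contains $U$ and $b\ge1$ other factors. The sum of the squared norms over their indices is at most $|\kappa(U,Z^{[b+r_B]})|^2=O_P(\sqrt d)$. The average is $O_P(d^{1/2-b})=o_P(1)$.
\item Suppose that $B$ consists of $b\ge2$ factors other than $U$. We use the same bound with one of these factors in place of $U$, and then sum over its index. The average is $O_P(d^{3/2-b})=o_P(1)$.
\item For singletons we apply the lemma to $z$. This gives $|\kappa(U,z^{[r_B]})|\le C$ and $|\kappa(g_i^j,z^{[r_B]})|\le C\|\Pi_{r_B}g_i^j\|$.
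\end{itemize}
Hence only the partition into singletons contributes. Since $r<\sum_aj_a$, some factor $g_{i_a}^{j_a}$ has $r_B<j_a$. By \eqref{eq:pieces}, the term then has norm at most $C\epsilon$. This proves \eqref{eq:low}. By the moment bounds of Lemma~\ref{lem:moments}, \eqref{eq:low} also holds in expectation, with $o(1)$ in place of $o_P(1)$.

Next, summing over $\mathbf j$ and $\mathbf j'$ whose entries add up to at most $k$, we have
\[
\avg\|\Low(x_{\mathbf i})\|^2=\sum_{\mathbf j,\mathbf j'}\E_x\prod_{a=1}^m\frac{g^{j_a}\cdot g^{j'_a}}d .
\]
By Lemma~\ref{lem:moments}, $g^j\cdot g^{j'}/d$ converges to a constant in every $L^q$. By \eqref{eq:xhat} and Theorem~\ref{thm:profile}, this constant is $\delta_j\mathbf 1_{j=j'}+O(\epsilon)$. Since $\epsilon$ is arbitrary, we obtain
\begin{equation}\label{eq:avg}
\avg\|\Pi x_{\mathbf i}\|^2\to e_{k,m}
\end{equation}
in probability, and by boundedness in $L^1$. The tuples with a repeated index form a fraction $O(1/d)$ of all tuples. So \eqref{eq:low} and \eqref{eq:avg} remain true for the average over tuples of distinct indices.

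\subsection{General Targets}

Let $\cH_m$ be the space of homogeneous harmonic polynomials in $x$ of degree $m$. For distinct indices, $x_{\mathbf i}$ is a unit vector of $\cH_m$. For $d\ge3$, the $\cH_m$ are irreducible and inequivalent under $SO(d)$. By Schur's lemma, every invariant quadratic form on their sum is of the form $F\mapsto\sum_m\lambda_m\|F_m\|^2$. Replacing $W_1$ by $W_1O$ preserves the law of the weights, and composes the functions in $\cV_k$ and $\cV_k^+$ with $O$.

In particular, the form $G\mapsto\E\|\Pi G\|^2$ on functions of $x/|x|$ is invariant. Its trace is at most the largest possible dimension of $\cV_k^+$, which is $O(d^k)$. For $m>k$ we have $\dim\cH_m\ge cd^{k+1}$. Hence $\E\|\Pi\sum_{m>k}f_m\|^2=O(1/d)$. For $m\le k$, the function $f_m$ is within $o(1)$ of $F_m=(|x|/\sqrt d)^mf_m\in\cH_m$. By A4, we may therefore replace $f$ by $F=\sum_{m\le k}F_m$.

Let $O$ be Haar distributed on $SO(d)$ and independent of $W$. Then $\|\Pi(F\circ O)\|^2$ has the same law as $\|\Pi F\|^2$. Given $W$, it is a $C$-Lipschitz function of $O$, because $\|F\circ O-F\circ O'\|\le k\|O-O'\|_\op\|F\|$. By K6 it is within $o_P(1)$ of its Haar mean, which is $\sum_m\lambda_m(W)\|F_m\|^2$ by Schur's lemma. Here $\lambda_0=1$. For $m\ge1$, $\lambda_m(W)$ is the Haar mean of the average of $\|\Pi(x_{\mathbf i}\circ O)\|^2$ over distinct indices. By \eqref{eq:avg} and invariance, $\lambda_m(W)\to e_{k,m}$ in $L^1$. This proves the first claim.

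For the second claim, extend $\Low$ linearly to $\cH_m$. That is, for a symmetric traceless tensor $T$,
\[
\Low(T\cdot x^{\otimes m})=\sum_{j_1+\dots+j_m\le k}T\cdot(g^{j_1}\otimes\dots\otimes g^{j_m}).
\]
Replacing $W_1$ by $W_1O$ replaces $g^j(x)$ by $O^Tg^j(Ox)$, and acts in the same way on its homogeneous parts in $z$. So the forms $\E\|\Pi_kG-\Low(G)\|^2$ and $\E\|\Low(G)^{(r)}\|^2$ on $\cH_m$ are invariant, and we may evaluate them at $G=x_{\mathbf i}$. The first is at most $(C\epsilon^2+o(1))\|G\|^2$ by \eqref{eq:low}. The second is at most $C_\epsilon\|G\|^2$ by Lemma~\ref{lem:moments}, because the homogeneous parts of $g^1,\dots,g^k$ are averaged programs. We take $P=F_0+\sum_{m=1}^k\Low(F_m)$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $f_\odd$ be the odd part of $f$, which also satisfies A4. The projection $\Pi_k$ preserves parity, so Theorem~\ref{thm:proj} gives
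\begin{equation}\label{eq:odd}
\|f-\Pi_kf_\odd\|^2=\cE_k(f)+o_P(1).
\end{equation}
Below, $w\sim\cN(0,I_N/N)$, and $w_1,\dots,w_p$ are the rows of $W_{L+1}$.

\subsection{Proof of Part 1}

We begin with a standard leave-one-out argument, in the spirit of \cite{MR}. Add one more sample. Let $\bar\theta$ minimize $\lambda n|\theta|^2$ plus the sum of the $n+1$ squared residuals. The feature vectors $x^{(L+1)}/\sqrt p$ have bounded norm. By the Sherman--Morrison formula, the residual of $\hat\theta_\lambda$ at the new sample is at most $1+C/(\lambda n)$ times that of $\bar\theta$ in absolute value. We average over the $n+1$ exchangeable samples, and compare $\bar\theta$ with a fixed $\theta$. As $\lambda n\to\infty$, this gives
\begin{equation}\label{eq:loo}
\E\,\gen(\hat\theta_\lambda)\le\E\inf_\theta\big(\|f-Y_\theta\|^2+\lambda|\theta|^2\big)+o(1).
\end{equation}
The infimum is at most one, as the choice $\theta=0$ shows.

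Let $P$ be the polynomial given by Theorem~\ref{thm:projplus} for $f_\odd$. Discarding its even part does not increase its distance to $\Pi_kf_\odd$. So we may assume that $P=\sum_rP^{(r)}$ over odd $r\le k$, with $P^{(r)}=T_r\cdot z^{\otimes r}$ and $T_r$ symmetric. By Theorem~\ref{thm:riesz}, $|T_r|$ and $\|P^{(r)}\|_4$ are $O_P(1)$.

Let $\mathrm{He}_r$ be the Hermite tensors. Put $b_r(z)=\E_w\sigma^{(r)}(w\cdot z)$ and $\bar b_r=\E\sigma^{(r)}(H_{L+1})$, which is nonzero by A1. Define
\[
a(w)=\sum_r\frac{N^{r/2}}{\bar b_r}\,T_r\cdot\mathrm{He}_r(\sqrt Nw).
\]
Then $\E_wa^2(w)=O_P(d^k)$, and integration by parts gives
\[
\E_w[a(w)\sigma(w\cdot z)]=\sum_r\frac{b_r(z)}{\bar b_r}P^{(r)}.
\]
The function $b_r$ is Lipschitz in $|z|^2/N$, so $\|b_r-\bar b_r\|_4=o_P(1)$ by Lemma~\ref{lem:rep}(a). Hence the right side is within $o_P(1)$ of $P$.

Take $\theta_j=a(w_j)/\sqrt p$. Given $W$, the mean of $|\theta|^2$ is $\E_wa^2$. The function $Y_\theta$ has the mean just computed, and its total variance is at most $C\,\E_wa^2/p$. Since $\lambda d^k\to0$ and $d^k/p\to0$, we get $\lambda|\theta|^2=o_P(1)$ and $\|Y_\theta-P\|=o_P(1)$. By \eqref{eq:odd}, the right side of \eqref{eq:loo} is at most $\cE_k(f)+C\epsilon+o(1)$. Since $\epsilon$ is arbitrary, part 1 follows.

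\subsection{Proof of Parts 2 and 3}

\begin{lemma}\label{lem:kernel}
Fix $j\ge1$. Let $g$ depend only on $x$ and $W$, with $\|g\|\le1$ and $g\perp\cV_j^+$. Then $\E_w\ip g{\sigma(w\cdot z)}^2=O_P(d^{-j-1})$.
\end{lemma}

\begin{proof}
The left side equals $\E_{x,x'}[g(x)g(x')\Theta(Q_L)]$, where $\Theta(Q_L)=\E_w[\sigma(w\cdot z)\sigma(w\cdot z')]$ and $z'=z(x')$. We expand $\Theta$ by \eqref{eq:taylor} with $M=2j+2$. By Lemma~\ref{lem:rep}(a) and the Cauchy--Schwarz inequality, the remainder contributes $O_P(d^{-j-1})$. Put $s=|z|^2/N-\alpha_L^2$, which is bounded. The Taylor polynomial contributes a fixed linear combination of the terms
\[
N^{-m}\,\E_x[gs^az^{\otimes m}]\cdot\E_x[gs^{a'}z^{\otimes m}],\qquad a+a'+m<M .
\]
Since $gs^a\perp\cV_j$, these vanish for $m\le j$. For $m>j$ and $|T|=1$, the derivative of order $j+1$ of $T\cdot z^{\otimes m}$ has norm at most $CN^{(m-j-1)/2}$. By the last part of Lemma~\ref{lem:appell}, the same bound holds for $|\E_x[gs^az^{\otimes m}]|$ w.h.p. Each term is therefore $O(N^{-j-1})$.
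\end{proof}

Let $g=f_\odd-\Pi_{k+1}^+f_\odd$. For odd $k$ and $m$ we have $e_{k+1,m}=e_{k,m}$, because $\delta_j=0$ for even $j$. Hence Theorem~\ref{thm:projplus} gives $\|f-f_\odd\|^2+\|g\|^2=\cE_k(f)+o_P(1)$. Every $Y_\theta$ is odd, so
\[
\gen(\theta)=\|f-f_\odd\|^2+\|f_\odd-Y_\theta\|^2\ge\|f-f_\odd\|^2+\|g\|^2-2\ip g{Y_\theta}.
\]
Also $\ip g{Y_\theta}^2\le|\theta|^2p^{-1}\sum_j\ip g{\sigma(w_j\cdot z)}^2$. By Lemma~\ref{lem:kernel} and Markov's inequality, uniformly in $\theta$,
\begin{equation}\label{eq:lower}
\gen(\theta)\ge\cE_k(f)-o_P(1)-|\theta|\,O_P\big(d^{-(k+2)/2}\big).
\end{equation}

For part 2, we may assume $\|Y_\theta\|\le2$, since otherwise $\gen(\theta)\ge1$. Lemma~\ref{lem:dual} with $l=L+1$ and degree one gives $|\theta|^2\le Cp\|Y_\theta\|^2$ for all $\theta$, w.h.p. Thus $|\theta|^2\ll d^{k+2}$, and \eqref{eq:lower} applies.

For part 3, the case $p\le n\log^2d$ is covered by part 2. Otherwise, let $z_i=z(x^i)$ and $U_j=(\sigma(w_j\cdot z_i))_{i\le n}$, and let $\hat K=p^{-1}\sum_jU_jU_j^T$. Put $\tau_i=|z_i|/\sqrt N$ and $\omega_{ii'}=z_i\cdot z_{i'}/(|z_i||z_{i'}|)$. Let $a_m(\tau)$ be the $m$th normalized Hermite coefficient of $\sigma(\tau\,\cdot)$. Given the $z_i$, the mean of $\hat K$ is
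\[
\sum_{m\ge0}\big(a_m(\tau_i)\,a_m(\tau_{i'})\,\omega_{ii'}^m\big)_{i,i'\le n},
\]
a sum of positive semidefinite matrices. By Lemma~\ref{lem:rep}(a) and a union bound, w.h.p.\ $|\tau_i-\alpha_L|\le d^{-1/4}$ and $|\omega_{ii'}|\le d^{-1/4}$ for all $i\ne i'$. Fix an odd $m$ with $nd^{-m/4}\to0$. By A1, $a_m(\alpha_L)\ne0$, so the $m$th matrix is at least $cI$. Since $p>n\log^2d$, K5 gives $\hat K\succeq cI/2$ w.h.p. Consequently, for all $\lambda>0$,
\[
|\hat\theta_\lambda|^2=y^T\hat K(\hat K+\lambda nI)^{-2}y\le y^T\hat K^{-1}y=O_P(n).
\]
Now \eqref{eq:lower} proves part 3.

For the final statement, $\gen(\hat\theta_\lambda)-\cE_k(f)$ is bounded below by $-1$, is at least $-o_P(1)$, and has mean at most $o(1)$. It therefore tends to zero in probability. \qed

\section{Proofs of Corollary \ref{cor} and Proposition \ref{prop}}

\begin{proof}[Proof of Corollary \ref{cor}]
For $f=b\cdot x$ with $|b|=1$, the Bayes error given $\gamma^{(L)}$ is $1-b^T\Gamma_L^TR_L^{-1}\Gamma_Lb$. The matrix in this expression has operator norm at most one and a rotation invariant law, so the error tends to $1-q_G$. Moreover $\|f_1\|\to1$, so $\cE_k(f)\to\Delta_k$. Part 1 now follows from Theorems~\ref{thm:profile} and~\ref{thm:main} with $k=1$ and $k=3$. Parts 2 and 3 follow from Theorem~\ref{thm:main}(2) and the inequalities $(1-\Delta_{\lfloor k/m\rfloor})^m\le e_{k,m}\le(1-\Delta_k)^m\le q_*^m$.
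\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
For part 1, let $V_l$ and $r_l$ be the limits in \eqref{eq:se}. Suppose that $r_l=\infty$, as is the case for $l=L$. Since $\sigma$ is injective, $I_l(V,\infty)=1/V$. Monotonicity and lower semicontinuity then give $r_{l-1}\ge\beta_l/V_{l-1}$. The best linear estimate in the scalar channel gives $1/V_{l-1}\ge\alpha_{l-1}^{-2}+r_{l-1}$. As $\beta_l\ge1$, these inequalities force $V_{l-1}=0$ and $r_{l-1}=\infty$. Downward induction gives $V_0=0$, that is, $q_*=1$. Since $\Delta_k>0$ for all $k$, infinitely many $\delta_j$ are positive.

For part 2, fix $x$ and the first $d$ rows of $W_1$. These rows are almost surely linearly independent, so only countably many $x'$ produce the same first $d$ outputs as $x$. For each such $x'\ne x$, the function $w\mapsto\sin(\omega w\cdot x')-\sin(\omega w\cdot x)$ is analytic and not identically zero. Hence the next row almost surely excludes all of them.

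Now fix $\epsilon\in(0,1)$ and $V=1-\epsilon$. In \eqref{eq:channel}, the variable $X$ is a function of $\Omega$ and of $\xi$ modulo $\eta=2\pi/(\omega\sqrt V)$. The conditional mean of $\xi$ given its residue is a ratio of Riemann sums of mesh $\eta$, and it tends to zero uniformly as $\eta\to0$. Hence $\beta_1I_1(1-\epsilon,\infty)\le\epsilon$ for large $\omega$. By induction, $r_0^t\le\epsilon$ and $V_0^t\ge1-\epsilon$ for all $t$. Thus $q_*\le\epsilon$.
\end{proof}

\end{document}
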